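# A short proof of strong convergence of an inertial subgradient extragradient method in Banach space

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the strong convergence theorem of Khan, Ugwunnadi, Makukula and Abbas for a monotone Lipschitz operator and a $(k,0)$-demigeneralized mapping $T$, $k\le 0$, in a uniformly smooth and 2-uniformly convex real Banach space. One identity handles all three averaging steps of the algorithm. We need no division into cases, no preliminary proof of boundedness and no quoted lemma on real sequences. The original proof tacitly assumes that the iterates are well defined, that $I-T$ is demiclosed at zero, and that the relaxation parameters $\lambda_n$ stay away from zero. We keep the first two assumptions and weaken the third to $\gamma_n/\lambda_n\to0$, where $\gamma_n$ is the weight of the anchor. Examples show that neither of the last two assumptions can simply be omitted.

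*2010 Mathematics Subject Classification.* 47H09, 47J25.

*Key words and phrases.* Halpern iteration, subgradient extragradient method, inertia, demigeneralized mapping, generalized projection.

## 1. Introduction

Throughout, $E$ is a uniformly smooth and 2-uniformly convex real Banach space with normalized duality mapping $J:E\to E^*$, and $C\subset E$ is nonempty, closed and convex. We measure distances by the Lyapunov functional
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Expanding its definition gives the three-point identity
$$2\langle x-y,Jz-Jy\rangle=\phi(x,y)+\phi(y,z)-\phi(x,z). \tag{1.1}$$

Let $A:D(A)\to E^*$ and $T:D(T)\to E$ be mappings whose domains are subsets of $E$ containing $C$. Write $F(T)$ for the fixed point set of $T$.

**Definition 1.1.**

(i) $A$ is *monotone* if $\langle x-y,Ax-Ay\rangle\ge0$, and *$L$-Lipschitz* if $\|Ax-Ay\|\le L\|x-y\|$, for all $x,y\in D(A)$.

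(ii) For $k<1$, $T$ is *$(k,0)$-demigeneralized* [16] if $F(T)\neq\emptyset$ and
$$2\langle x-q,Jx-JTx\rangle\ge(1-k)\phi(x,Tx),\qquad x\in D(T),\ q\in F(T). \tag{1.2}$$

(iii) $I-T$ is *demiclosed at zero* if $z_n\rightharpoonup q$ in $D(T)$ and $z_n-Tz_n\to0$ imply $Tq=q$.

The problem is to approximate a point of $\Omega:=F(T)\cap VI(C,A)$, where
$$VI(C,A)=\{q\in C:\langle x-q,Aq\rangle\ge0\ \text{ for all }x\in C\}.$$

Korpelevič's extragradient method [10] for the variational inequality projects twice onto $C$ in each iteration. In the subgradient extragradient method of Censor, Gibali and Reich [4], the second projection is onto a half-space. Kraikaew and Saejung [11] obtained strong convergence in Hilbert space by adding Halpern's anchor [8]. Chidume and Nnakwe [6] studied weak convergence in the present class of Banach spaces.

Khan, Ugwunnadi, Makukula and Abbas [9, Theorem 3.1] combined an anchor $u$, an inertial term and a demigeneralized mapping in algorithm (3.2) below. They asserted strong convergence to the generalized projection of $u$ onto $\Omega$. A version with Bregman distances appears in [2]. The proof in [9] has the same plan as the general Halpern theorem of Aoyama, Kimura and Kohsaka [3]. It first proves boundedness and then carries out the asymptotic analysis twice, the second time along indices supplied by Maingé's lemma [12].

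Our aim is a simpler proof. The printed statement of [9, Theorem 3.1] first needs three corrections, each of which its own proof already uses.

(a) The algorithm evaluates $A$ and $T$ at points that may lie outside $C$. The mappings must be defined, and satisfy their hypotheses, at those points.

(b) Demiclosedness is stated for $T$, but it is applied to $I-T$ just after [9, (3.30)].

(c) The statement asks only that $\lambda_n\in(0,1)$, but the derivation of [9, (3.30)] replaces $\lambda_n$ by a positive constant.

Without (a) the algorithm is undefined. If (b) or (c) is left uncorrected, the assertion is false (Section 4). We prove the corrected theorem in full, and require only $\gamma_n/\lambda_n\to0$ in place of a positive lower bound on $\lambda_n$.

The idea is to keep the remainders that the convexity inequality for $\phi$ discards. Together with the usual extragradient estimate, they control every link of the chain
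$$z_n,\ y_n,\ w_n,\ x_n,\ x_{n+1},\ v_n,\ Tz_n$$
of points occurring in one iteration. The remainder at the anchor is $\phi(x_{n+1},u)$, a value of the very function that the limit should minimize over $\Omega$.

## 2. Preliminaries

We use the following standard facts about the space (see [15]). It is reflexive, $J$ is a bijection that is uniformly continuous on bounded sets, and $2J$ is the derivative of $\|\cdot\|^2$. By 2-uniform convexity [18], we may fix $\mu>0$ such that
$$\mu\|x-y\|^2\le\phi(x,y),\qquad x,y\in E. \tag{2.1}$$
This is the constant called $\alpha$ in the hypotheses of [9, Theorem 3.1].

The function $\phi(\cdot,x)$ is continuous, strictly convex and coercive. It is therefore weakly lower semicontinuous and has a unique minimizer $\Pi_Kx$ on each nonempty closed convex set $K$. The next four lemmas are known, and we include their proofs.

**Lemma 2.1** (Alber [1]). *If $y=\Pi_Kx$, then $\langle q-y,Jx-Jy\rangle\le0$ for all $q\in K$.*

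*Proof.* On $[0,1]$, the function $t\mapsto\phi(y+t(q-y),x)$ is least at $0$. Its derivative there, $2\langle q-y,Jy-Jx\rangle$, is thus nonnegative. □

**Lemma 2.2** (bias–variance identity; see Pfau [14]). *If $Jx=\sum_{i=1}^m t_iJx_i$ with $\sum_{i=1}^m t_i=1$, then for every $p\in E$,*
$$\phi(p,x)=\sum_{i=1}^m t_i\,[\phi(p,x_i)-\phi(x,x_i)].$$

*Proof.* By (1.1), $2\langle p-x,Jx_i-Jx\rangle=\phi(p,x)+\phi(x,x_i)-\phi(p,x_i)$. Multiply by $t_i$ and add. The left sides sum to zero. □

**Lemma 2.3** (Minty [13]). *Let $A$ be monotone and continuous, and let $q\in C$. Then $q\in VI(C,A)$ if and only if $\langle x-q,Ax\rangle\ge0$ for all $x\in C$.*

*Proof.* Necessity follows from monotonicity. For sufficiency, replace $x$ by $q+t(x-q)$, divide by $t$ and let $t\downarrow0$. □

**Lemma 2.4** (see [4, 6]). *Let $A$ be monotone and $L$-Lipschitz, let $\tau>0$ and $w\in D(A)$, and put*
$$y=\Pi_CJ^{-1}(Jw-\tau Aw),\qquad H=\{x\in E:\langle x-y,Jw-\tau Aw-Jy\rangle\le0\}.$$
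*Then $C\subset H$, and $z=\Pi_HJ^{-1}(Jw-\tau Ay)$ satisfies, for every $p\in VI(C,A)$,*
$$\phi(p,z)\le\phi(p,w)-(\mu-\tau L)\big(\|z-y\|^2+\|y-w\|^2\big).$$

*Proof.* Lemma 2.1 gives $C\subset H$. In particular $p\in H$, and by (1.1),
$$\begin{aligned}
\phi(p,z)+\phi(z,y)+\phi(y,w)-\phi(p,w)
&=2\langle p-z,Jw-Jz\rangle+2\langle z-y,Jw-Jy\rangle\\
&\le2\tau\langle p-z,Ay\rangle+2\tau\langle z-y,Aw\rangle\\
&\le2\tau\langle z-y,Aw-Ay\rangle\\
&\le\tau L\big(\|z-y\|^2+\|y-w\|^2\big).
\end{aligned}$$
The first inequality uses Lemma 2.1 for $\Pi_H$ and the fact that $z\in H$. The second uses $\langle p-y,Ay\rangle\le0$, from Lemma 2.3. Now apply (2.1). □

## 3. Main results

**Lemma 3.1.** *Let $A$ be monotone and continuous, and let $T$ be $(k,0)$-demigeneralized with $k\le0$. Then*
$$\phi(q,Tx)\le\phi(q,x),\qquad x\in D(T),\ q\in F(T), \tag{3.1}$$
*and $\Omega$ is closed and convex.*

*Proof.* By (1.1), inequality (1.2) reads $\phi(q,Tx)\le\phi(q,x)+k\phi(x,Tx)$, which gives (3.1). By this and Lemma 2.3, a point $q\in C$ lies in $\Omega$ exactly when
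$$\phi(q,x)-\phi(q,Tx)\ge0\quad\text{and}\quad\langle x-q,Ax\rangle\ge0\qquad\text{for all }x\in C.$$
(Taking $x=q$ recovers $Tq=q$.) Both left sides are continuous affine functions of $q$. □

**Theorem 3.1.** *Let $E$ be a uniformly smooth and 2-uniformly convex real Banach space, with $\mu$ as in (2.1), and let $C\subset E$ be nonempty, closed and convex. Let $A$ and $T$ have domains containing $C$. Suppose that $A$ is monotone and $L$-Lipschitz with $L>0$, that $T$ is $(k,0)$-demigeneralized with $k\le0$, that $I-T$ is demiclosed at zero, and that $\Omega=F(T)\cap VI(C,A)\ne\emptyset$.*

*Let $0<\tau<\mu/L$, $\delta_n\in[0,\frac12]$, $\lambda_n\in(0,1]$ and $\alpha_n,\beta_n,\gamma_n\in(0,1)$, where $\alpha_n+\beta_n+\gamma_n=1$ and*

(H1) $\liminf\alpha_n>0$ *and* $\liminf\beta_n>0$;

(H2) $\sum\gamma_n=\infty$ *and* $\gamma_n/\lambda_n\to0$.

*Given $u,x_0,x_1\in E$, define for $n\ge1$*
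$$\begin{cases}
w_n=J^{-1}\big((1-\delta_n)Jx_n+\delta_nJx_{n-1}\big),\\
y_n=\Pi_CJ^{-1}(Jw_n-\tau Aw_n),\\
H_n=\{x\in E:\langle x-y_n,Jw_n-\tau Aw_n-Jy_n\rangle\le0\},\\
z_n=\Pi_{H_n}J^{-1}(Jw_n-\tau Ay_n),\\
v_n=J^{-1}\big((1-\lambda_n)Jz_n+\lambda_nJTz_n\big),\\
x_{n+1}=J^{-1}(\alpha_nJx_n+\beta_nJv_n+\gamma_nJu),
\end{cases} \tag{3.2}$$
*assuming that $w_n\in D(A)$ and $z_n\in D(T)$, as is automatic when both domains are $E$. Then $x_n\to p:=\Pi_\Omega u$ in norm.*

*Proof.* The point $p$ exists by Lemma 3.1. Put
$$a_n=\phi(p,x_n),\qquad M_n=\max\Big\{a_n,\frac{a_n+a_{n-1}}2\Big\},$$
and let $R_n$ be the sum of the squared links of the chain:
$$\begin{aligned}R_n={}&\|z_n-y_n\|^2+\|y_n-w_n\|^2+\|w_n-x_n\|^2\\&+\|x_n-x_{n+1}\|^2+\|x_{n+1}-v_n\|^2+\|v_n-Tz_n\|^2 .\end{aligned}$$

**Step 1: an estimate for one iteration.** Since $0\le\delta_n\le\frac12$, we have $(1-\delta_n)a_n+\delta_na_{n-1}\le M_n$. Apply Lemma 2.2 to $w_n$, $v_n$ and $x_{n+1}$, using (3.1) for $v_n$, and apply Lemma 2.4 to $z_n$. This gives
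$$\begin{aligned}
\phi(p,w_n)&\le M_n-\tfrac12\phi(w_n,x_n),\\
\phi(p,z_n)&\le\phi(p,w_n)-(\mu-\tau L)\big(\|z_n-y_n\|^2+\|y_n-w_n\|^2\big),\\
\phi(p,v_n)&\le\phi(p,z_n)-\lambda_n\phi(v_n,Tz_n),\\
a_{n+1}&=\alpha_n[a_n-\phi(x_{n+1},x_n)]+\beta_n[\phi(p,v_n)-\phi(x_{n+1},v_n)]\\
&\qquad+\gamma_n[\phi(p,u)-\phi(x_{n+1},u)].
\end{aligned}$$
Substitute each line into the next, and use (2.1) and $a_n\le M_n$. Each of the six terms of $R_n$ is subtracted with a coefficient at least $c\lambda_n$, where
$$c=\tfrac12(\mu-\tau L)\inf_n\min\{\alpha_n,\beta_n\}$$
is positive by (H1). Hence
$$a_{n+1}\le(1-\gamma_n)M_n+\gamma_ns_n,\qquad s_n:=\phi(p,u)-\phi(x_{n+1},u)-\frac{c\lambda_n}{\gamma_n}R_n. \tag{3.3}$$

Fix $\varepsilon>0$.

**Step 2: $s_n<\varepsilon$ for all large $n$.** Otherwise, along a subsequence of indices,
$$\phi(x_{n+1},u)\le\phi(p,u)-\varepsilon\qquad\text{and}\qquad R_n\le\frac{\gamma_n}{c\lambda_n}\,\phi(p,u)\to0 .$$
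By the first inequality, these $x_{n+1}$ are bounded. Pass to a further subsequence along which $x_{n+1}\rightharpoonup q$. All limits in this step are taken along it. Weak lower semicontinuity gives
$$\phi(q,u)\le\phi(p,u)-\varepsilon. \tag{3.4}$$

Since $R_n\to0$, the distance between any two points of the chain tends to zero. Thus $w_n,y_n,z_n\rightharpoonup q$, while $w_n-y_n\to0$ and $z_n-Tz_n\to0$. As $y_n\in C$, we have $q\in C$, and demiclosedness gives $Tq=q$.

For $x\in C\subset H_n$, monotonicity and the definition of $H_n$ give
$$\tau\langle x-y_n,Ax\rangle\ge\tau\langle x-y_n,Ay_n\rangle\ge\big\langle x-y_n,\;Jw_n-Jy_n+\tau(Ay_n-Aw_n)\big\rangle .$$
The right side tends to $0$, because $J$ and $A$ are uniformly continuous on bounded sets. So $\langle x-q,Ax\rangle\ge0$ for all $x\in C$, and $q\in\Omega$ by Lemma 2.3. Now (3.4) contradicts the minimality of $\phi(p,u)$.

**Step 3: conclusion.** Let $e_n=\max\{M_n-\varepsilon,0\}$. For large $n$, (3.3) and Step 2 give
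$$a_{n+1}-\varepsilon\le(1-\gamma_n)e_n .$$
Averaging this with $a_n-\varepsilon\le e_n$ gives
$$\frac{a_{n+1}+a_n}2-\varepsilon\le\Big(1-\frac{\gamma_n}2\Big)e_n .$$
Together these say that $e_{n+1}\le(1-\gamma_n/2)e_n$. Since $\sum\gamma_n=\infty$, it follows that $e_n\to0$, so $\limsup a_n\le\varepsilon$. As $\varepsilon$ was arbitrary, $\mu\|x_n-p\|^2\le a_n\to0$. □

The theorem of Khan et al., with corrections (a)–(c), is the following special case.

**Corollary 3.1.** *Theorem 3.1 remains true if (H1) and (H2) are replaced by $\liminf\lambda_n>0$ and the conditions*

(C1) $0<a\le\delta_n<\beta_n\le\frac12$ *for some constant $a$ and all $n$;*

(C2) $\gamma_n\to0$ *and* $\sum\gamma_n=\infty$;

(C3) $0<\liminf\alpha_n\le\limsup\alpha_n<1$.

*Proof.* (C1) and (C3) imply (H1). (C2) and $\liminf\lambda_n>0$ imply (H2). □

## 4. Examples

In both examples, $E=C=\mathbb R$, $A=0$, $L=1$, $\mu=\frac12$, $\tau=\frac14$ and
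$$\delta_n=\tfrac14,\qquad\alpha_n=\tfrac12,\qquad\gamma_n=\tfrac1{n+4},\qquad\beta_n=\tfrac12-\gamma_n .$$
Then (C1)–(C3) hold and $z_n=y_n=w_n$. Each mapping $T$ below has $F(T)=\{0\}$ and $|Tx|\le|x|$, so it is $(0,0)$-demigeneralized and $\Omega=\{0\}$. Both examples satisfy all the printed hypotheses of [9, Theorem 3.1].

**Example 4.1** (a condition on $\lambda_n$ is needed). Take $T=0$, $\lambda_n=\gamma_n$ and $u=x_0=x_1=1$. Both $T$ and $I-T$ are continuous, hence demiclosed. If $x_{n-1},x_n\ge\frac12$, then
$$x_{n+1}=\alpha_nx_n+\beta_n(1-\gamma_n)w_n+\gamma_n\ge\tfrac12(1-\gamma_n-\beta_n\gamma_n)+\gamma_n\ge\tfrac12 .$$
By induction $x_n\ge\frac12$ for all $n$, so $x_n\not\to0$. In particular, the condition $\gamma_n/\lambda_n\to0$ cannot be weakened to boundedness of $\gamma_n/\lambda_n$, even when $\gamma_n\to0$.

**Example 4.2** (demiclosedness must refer to $I-T$). Let $Tx=0$ for $x\le1$ and $Tx=1$ for $x>1$. If $t_n\to t$ and $Tt_n\to0$, then $t\le1$ and $Tt=0$. So $T$ itself is demiclosed at zero in the sense defined in [9].

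Take $\lambda_n=\frac12$ and $u=x_0=x_1=2$. If $x_{n-1},x_n>1$, then $w_n$, $v_n$ and $x_{n+1}$ all exceed $1$. Again $x_n\not\to0$.

**Remark 4.1.**

(i) Apart from the standard facts opening Section 2, the proof is self-contained. It dispenses with Alber's inequality for the functional $V$, Rockafellar's maximality theorem, Xu's inequality for convex combinations, Maingé's lemma and the recursion lemma of Chbani and Riahi [5]. These are Lemmas 2.1, 2.5, 2.6, 2.8 and 2.9 of [9]. It also needs no continuity of $J^{-1}$.

(ii) In [3] and [9], the anchor contributes the term $2\langle\,\cdot-p,Ju-Jp\rangle$, whose treatment requires a prior bound on the iterates. The term $\phi(p,u)-\phi(x_{n+1},u)$ in (3.3) can be positive only on a bounded set. It therefore supplies both the weak compactness and the contradiction in Step 2.

(iii) The general theorem in [3] concerns one-step recursions and does not apply directly to (3.2). In Case 2 of [9], the inertial term is handled by bounding $a_{r(n)-1}$ by $a_{r(n)+1}$ at Maingé's index $r(n)$. The definition of that index does not provide this bound. The quantity $M_n$ avoids the difficulty.

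(iv) Several devices have earlier sources. Moving the residual, divided by $\gamma_n$, into the perturbation $s_n$ is an idea that we recall from Hilbert space work on split problems; compare [17, 20]. A related quantity, and a ratio condition like (H2), occur in Colao and Foglia [7], within a two-case proof. Step 3 adapts the usual proof of Xu's lemma [19], using the familiar idea of a maximum over recent terms. The simplification offered here comes from combining these devices with Lemma 2.2 to obtain the single estimate (3.3).

(v) Theorem 3.1 needs neither a positive lower bound on $\delta_n$ nor the restriction $\delta_n<\beta_n\le\frac12$. It also allows $\lambda_n=1$, the value used in the two corollaries of [9].
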